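\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\ee}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\bf High-dimensional Sparse Stochastic Volatility Models with Stochastic Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares estimation of multivariate stochastic volatility models rests on a linear state space form, which is available when correlations are constant. We study the model in which the matrix logarithm of the covariance matrix follows a sparse latent Gaussian VAR, so that variances and correlations are all stochastic. We show that no linear state space form exists. We nevertheless construct a polynomial-time estimator, based on returns alone, that finds the unknown sparsity pattern and estimates all parameters at the minimax rate $\sqrt{\log p/T}$ once $T$ exceeds a constant multiple of $\log p$. It has the oracle property when $(\log p)^2=o(T)$. We assume bounded degrees, bounded spectra, and mean reversion at real rates. The latent fluctuations need not be small, weakly coupled, or slow.
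\end{abstract}

\section{Introduction}

Multivariate stochastic volatility (MSV) models treat the covariance matrix $H_t$ of $p$ returns as a latent process. In the specification of Harvey, Ruiz, and Shephard (1994), the variances are random and the correlations are constant. A natural way to let correlations move is to specify a Gaussian vector autoregression (VAR) for the matrix logarithm of $H_t$, since the exponential of a symmetric matrix is always positive-definite. This matrix exponential model builds on Chiu, Leonard, and Tsui (1996). See Asai, McAleer, and Yu (2006) and Ishihara, Omori, and Asai (2016), and Chen, Fei, and Yu (2023) for a variant based on the correlation matrix.

Such models are fitted by Markov chain Monte Carlo (MCMC) in low dimension, or with intraday data that make $H_t$ nearly observable, as in Bauer and Vorkink (2011). For constant correlations, Poignard and Asai (2022) showed how to avoid MCMC. The log-squared returns are then a latent VAR plus noise, and penalized least squares applies. With $m$ lags and $T$ observations, their oracle property requires $(mp^2)^3=o(T)$. A factor version is given in Poignard and Asai (2024). The first of these papers ends by proposing a log-type dynamic for the whole matrix $H_t$, to be estimated through a suitable state space setting.

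Existing theory does not cover this proposal. Results for sparse VAR models require the state to be observed (Basu and Michailidis, 2015; Han, Lu, and Liu, 2015) or measured linearly with noise (Dalle and De Castro, 2022). Guarantees for block particle filters require strong local mixing (Rebeschini and van Handel, 2015; Ning and Ionides, 2023). Identification results for hidden Markov models use a finite state space (Alexandrovich, Holzmann, and Leister, 2016), additive noise (Gassiat, Le Corff, and Leh\'ericy, 2020), or completeness conditions (Hu and Shum, 2012). Here, the law of one return vector reveals only the laws of the quadratic forms $u^\top H_tu$. In addition, each entry of $H_t$ may depend on every latent coordinate. We know of no earlier consistency result for this model from returns alone, even with $p$ fixed.

Our contributions are as follows. First, the proposed state space form does not exist. For $p\ge3$, no unconstrained parametrization of $H_t$ has one with finite-variance noise. Second, and this is the main result, the model can still be estimated in polynomial time, with $p$ exponential in $T$, at the rate that would be optimal if $H_t$ were observed. Third, the estimator has the oracle property of Fan and Li (2001).

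The proof has two main ingredients. Moments that would require several returns drawn with the same $H_t$ are obtained by extrapolating lagged moments to lag zero. Each entry of $\log H_t$ is then approximated from a block of $H_t$ of bounded size. Both approximations hold uniformly in $p$, \emph{together with their derivatives in all the parameters}. A bias correction is therefore a contraction, and it removes the approximation error entirely.

Several of our tools are known. Cosines of returns were used to estimate Laplace transforms of volatility by Todorov and Tauchen (2012). The extrapolation is a quantitative form of the Blaschke--Carlson uniqueness theorem. Related spectral arguments appear in Hansen and Scheinkman (1995) and Borgs, Chayes, and Lov\'asz (2010). The localization adapts Combes and Thomas (1973). The bias correction is indirect inference (Gouri\'eroux, Monfort, and Renault, 1993) in the iterative form of Kuk (1995). The regression step is the Dantzig selector of Cand\`es and Tao (2007), as applied by Han, Lu, and Liu (2015).

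Section \ref{s:frame} presents the model and the procedure, Section \ref{s:asy} states its properties, and Section \ref{s:concl} concludes. The Appendix contains the proofs.

\textbf{\emph{Notations.}} We write $\|\cdot\|_s$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_\infty$ for the largest absolute entry of an array, and $\ee_j$ for the $j$-th basis vector. $H_{BB}$ is the block of $H$ indexed by $B$. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $p$, $T$, or the particular model in the class defined below.

\section{Penalized regression framework for stochastic correlations}\label{s:frame}

\subsection{Framework}

A \emph{pattern} $E$ is a set of unordered pairs $\{i,j\}\subset\{1,\dots,p\}$ that contains all the pairs $\{i,i\}$. We view it as a graph. Its degree is the largest number of pairs containing a given asset. For $a\in\Rb^E$, let $A(a)$ be the symmetric matrix with entries $a_{\{i,j\}}$ on $E$ and zeros elsewhere. The model is
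\begin{align}
&y_t=H_t^{1/2}\varepsilon_t,\qquad H_t=\exp A(a_t),\qquad \varepsilon_t\sim\Nc(0,I_p),\label{e:y}\\
&a_{t+1}=\mu+\Phi(a_t-\mu)+\eta_t,\qquad \eta_t\sim\Nc(0,\Sigma),\label{e:a}
\end{align}
where all the shocks are independent and $(a_t)$ is stationary with variance $C$. Only $y_1,\dots,y_T$ are observed. The pattern $E$ and the parameter $\theta=(\mu,\Phi,\Sigma)$ are unknown. We put
\[
\|\theta\|=\max(\|\mu\|_\infty,\|\Phi\|_s,\|\Sigma\|_s).
\]

Fix $d\ge1$ and $\kappa\ge4$, both arbitrarily large. For $p\ge2$, let $\Pc(p,d,\kappa)$ be the class of models satisfying the following conditions. The true model is denoted by $(E,\theta_0)$.

\begin{assumption}\label{a:1}
$E$ has degree at most $d$. Every row and column of $\Phi$ and $\Sigma$ has at most $d$ nonzero entries.
\end{assumption}
\begin{assumption}\label{a:2}
$\|\mu\|_\infty\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq C\preceq\kappa I$.
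\end{assumption}
\begin{assumption}\label{a:3}
$\Phi=\exp(-\Lambda)$ with $\Lambda=S\diag(\vartheta)S^{-1}$, where $\kappa^{-1}\le\vartheta_e\le\kappa$, $\|S\|_s\|S^{-1}\|_s\le\kappa$, and $\Lambda C+C\Lambda^\top\succeq\kappa^{-1}I$.
\end{assumption}

Assumption \ref{a:3} says that $(a_t)$ is a sampled Ornstein--Uhlenbeck process with real rates of mean reversion. For a suitable $\kappa$, it covers $\Phi=\phi I$ with $0<\phi<1$ and any $\Sigma$, and every stable positive-definite $\Phi$ with $\Sigma=\sigma^2I$. Time reversibility is not required. For instance, the assumption covers every diagonal $\Phi$ with entries in $[0.9,1)$ if $\Sigma$ has condition number at most $500$. In that case $\Phi^{1/2}(\Lambda C+C\Lambda)\Phi^{1/2}$ has entries $\Sigma_{ee'}\,x/\sinh x$ with $x=(\vartheta_e+\vartheta_{e'})/2$, and the power series of $x/\sinh x$ shows that it is within $0.0019\|\Sigma\|_s$ of $\Sigma$.

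A linear state space form would be a transformation $g(y_t)=F(H_t)+\zeta_t$, where $\Eb[\zeta_t\mid H_t]=0$ and $F(H_t)$ is the unconstrained state. With constant correlations, the log-squares provide one. With stochastic correlations, this is impossible.

\begin{theorem}\label{t:no}
Let $g:\Rb^p\to\Rb^{p(p+1)/2}$ be integrable under every $\Nc(0,H)$ with $H\succ0$, and let $F(H)$ be its mean.
\begin{itemize}
\item[(i)] If $p\ge2$, then $F(H)-\operatorname{vech}\log H$ is not constant.
\item[(ii)] If $p\ge3$ and $g$ is square integrable under $\Nc(0,I_p)$, then $F$ is not a bijection from the positive-definite matrices onto $\Rb^{p(p+1)/2}$.
\end{itemize}
\end{theorem}

The proof of (i) varies only one $2\times2$ block. It therefore applies to every pattern with an off-diagonal pair.

\subsection{The proposed approach}

If the state were observed, a regression would use the moments
\[
m^*(\theta)=\big(\Eb_\theta[a_t],\ \Eb_\theta[a_ta_t^\top],\ \Eb_\theta[a_{t+1}a_t^\top]\big).
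\]
We replace them by proxies. A \emph{cosine statistic} is a finite linear combination of products
\[
\prod_{l=1}^n\cos(u_l^\top y_{t+t_l}),\qquad u_l=\ee_{i_l}+\ee_{j_l},\qquad 0\le t_1<\dots<t_n,\qquad n\ge0 .
\]
Two such statistics have the same \emph{type} if they differ by a relabeling of the assets. Since the dates are distinct,
\begin{equation}\label{e:cos}
\Eb\prod_l\cos(u_l^\top y_{t_l})=\Eb\prod_l\chi_{u_l}(H_{t_l}),\qquad \chi_u(H)=\exp(-u^\top Hu/2).
\end{equation}
Given a pattern $G\supset E$ and an accuracy $\delta$, Theorem \ref{t:proxy} below provides an array $\widehat m_{G,\delta}$ of sample averages of cosine statistics that estimates $m^*$ with bias at most $\delta$. Here $a_t$ is extended by zero on $G\setminus E$.

For an array $m=(m_1,M_0,M_1)$ and a level $\lambda$, the regression map $\Lc_\lambda(m)=(m_1,\widetilde\Phi,\widetilde\Sigma)$ is defined as follows. Put $\widetilde C=M_0-m_1m_1^\top$, and let $\widetilde c_e^{\,\top}$ be row $e$ of $M_1-m_1m_1^\top$. For each $e$, solve the linear program
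\begin{equation}\label{e:lp}
\min_x\|x\|_1\quad\text{subject to}\quad\|\widetilde Cx-\widetilde c_e\|_\infty\le K_1\lambda,
\end{equation}
and let $S_e=\{e':|x_{e'}|>K_2\lambda\}$. Row $e$ of $\widetilde\Phi$ is the least squares fit $(\widetilde C_{S_eS_e})^{-1}(\widetilde c_e)_{S_e}$ on $S_e$, and is zero elsewhere. The matrix $\widetilde\Sigma$ keeps the entries of $\widetilde C-\widetilde\Phi\widetilde C\widetilde\Phi^\top$ that exceed $K_3\lambda$ in absolute value, and is zero elsewhere.

Let $\alpha\in(0,1/2]$ be an error probability. The constants $K_0,\dots,K_4$ and $\lambda_0$ depend only on $(d,\kappa)$ and are fixed in the Appendix. The procedure has four steps.

\begin{description}
\item[Step 1.] Put $\tau=e^{-2\kappa}/\kappa$. For $i\ne j$, estimate $\Eb[H_{t,ij}^2]$ by the average of a cosine statistic with bias at most $\tau/8$ (Lemma \ref{l:approx}). Let $\widehat G$ consist of the diagonal pairs and the pairs whose estimate is at least $\tau/2$.
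\item[Step 2.] Compute $\widehat m_{\widehat G,\delta}$ with $\delta=1/(20\kappa^2)$. Let $\widehat E$ consist of the pairs whose implied variance $\widetilde C_{ee}$ is at least $1/(2\kappa)$.
\item[Step 3.] Compute the initial estimator $\theta^{(0)}=\Lc_{\lambda_0}(\widehat m_{\widehat E,\lambda_0/2})$.
\item[Step 4.] Put $\widehat m=\widehat m_{\widehat E,1/(8K_0)}$ and
\[
\bar\lambda=K_4\sqrt{\log(p/\alpha)/T},\qquad\lambda_n=\max(2^{-n}\lambda_0,\bar\lambda).
\]
Given $\theta^{(n)}$, simulate a new stationary path of (\ref{e:y})--(\ref{e:a}) of length $T\lceil\log(pT/\alpha)\rceil^2$. Let $\widehat m^{\rm sim}_n$ be the array $\widehat m$ computed on this path, and set
\[
m^{(n+1)}=m^*(\theta^{(n)})+\widehat m-\widehat m^{\rm sim}_n,\qquad\theta^{(n+1)}=\Lc_{\lambda_{n+1}}(m^{(n+1)}).
\]
The estimator $\widehat\theta$ is the value after $2\lceil\log_2T\rceil$ iterations.
\end{description}

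The procedure returns zero if an operation is undefined or if $\widehat G$ exceeds the degree bound given in the proof of Theorem \ref{t:main}. It uses $O(\log T)$ simulated paths, $O(p^2)$ sample averages on each path, and $O(p\log T)$ linear programs with $O(p)$ variables. Its cost is thus polynomial, with exponents that do not depend on $(d,\kappa)$. All simulations are unconditional, and no likelihood or filter is evaluated.

\section{Asymptotic properties}\label{s:asy}

\subsection{Proxy moments $\widehat m_{G,\delta}$}

The next result takes the place of the missing state space form. Parameters $\theta$ near $\theta_0$ share its pattern $E$, but they need not satisfy Assumptions \ref{a:1}--\ref{a:3}.

\begin{theorem}\label{t:proxy}
Let $\bar d\ge d$ and $\delta>0$. There is a finite list of types, depending only on $(d,\kappa,\bar d,\delta)$, with the following property. To every pattern $G$ of degree at most $\bar d$ one can assign an array $\widehat m_{G,\delta}$ of averages of cosine statistics of these types such that, for every model in $\Pc(p,d,\kappa)$ with $E\subset G$, the bias $\beta(\theta)=\Eb_\theta\widehat m_{G,\delta}-m^*(\theta)$ satisfies
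\[
\|\beta(\theta_0)\|_\infty\le\delta,\qquad\|\nabla\beta(\theta_0)\Delta\|_\infty\le\delta\|\Delta\|,
\]
\[
\|\beta(\theta_0+\Delta)-\beta(\theta_0)-\nabla\beta(\theta_0)\Delta\|_\infty\le K\|\Delta\|^2
\]
for all $\|\Delta\|\le\epsilon_0$. Here $\epsilon_0=\epsilon_0(d,\kappa)>0$ and $K=K(d,\kappa,\bar d,\delta)$. The statistic assigned to an entry $(e,e')$ is determined by neighborhoods of bounded radius of $e$ and $e'$ in $G$.
\end{theorem}

\begin{remark}
The bound on the derivative is the essential one, since $\Delta$ may move all the parameters at once. The bound on $\beta(\theta_0)$ alone would force $\delta\to0$, and the variance of the proxies would then diverge. In our procedure, $\delta$ is a constant.
\end{remark}

\subsection{Corrected estimator $\widehat\theta$}

\begin{theorem}\label{t:main}
\begin{itemize}
\item[(i)] There is $K=K(d,\kappa)$ such that, for every model in $\Pc(p,d,\kappa)$ and every $T\ge K\log(p/\alpha)$, with probability at least $1-\alpha$,
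\[
\widehat E=E,\qquad\|\widehat\theta-\theta_0\|\le K\sqrt{\frac{\log(p/\alpha)}{T}},
\]
and $\widehat\Phi$ and $\widehat\Sigma$ vanish outside the supports of $\Phi_0$ and $\Sigma_0$.
\item[(ii)] There is a numerical $c>0$ such that, for $T\ge\log p$, every estimator $\check\Phi$ based on $E$ and $(y_t,H_t)_{t\le T}$ satisfies
\[
\sup_{\Pc(p,d,\kappa)}\Pb\big(\|\check\Phi-\Phi_0\|_s\ge c\sqrt{\log p/T}\big)\ge1/2.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Two consequences are worth noting.
\begin{itemize}
\item[(i)] Distinct models in the class generate distinct laws of returns. Taking $d=p(p+1)/2$ with $p$ fixed gives identification and $\sqrt T$-consistency for the matrix exponential model without sparsity.
\item[(ii)] On a new path of length $n$, the Kullback--Leibler divergence between the true and fitted laws of the returns is at most that between the laws of the states. The latter is at most $Knp\|\widehat\theta-\theta_0\|^2$. By the chain rule, the fitted predictive densities lose at most $K\log(p/\alpha)/T$ in expected log score per asset and period. We do not address the cost of computing these densities.
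\end{itemize}
\end{remark}

Let $\Ac$ index the entries of $\mu$ and the nonzero entries of $\Phi_0$ and $\operatorname{vech}\Sigma_0$, and define $\widehat\Ac$ likewise. Let $\Lc^{\rm or}$ be the regression map in which the true supports replace the selected ones. Put $J=\nabla\Lc^{\rm or}(m^*(\theta_0))$. Let $Q$ be the restriction of $\nabla\beta(\theta_0)$ to the coordinates in $\Ac$, where $\beta$ is the bias of $\widehat m_{E,1/(8K_0)}$.

\begin{theorem}\label{t:oracle}
Consider a sequence of models in $\Pc(p_T,d,\kappa)$ with $(\log p_T)^2=o(T)$, and take $\alpha=1/T$. Assume that the nonzero entries of $\Phi_0$ and $\Sigma_0$ exceed the error bound of Theorem \ref{t:main}(i) in absolute value. Then $\Pb(\widehat E=E,\ \widehat\Ac=\Ac)\to1$, and
\[
\|\widehat\theta-\theta_0-U_T\|=o_p(T^{-1/2}),\qquad U_T=(I+JQ)^{-1}J\big(\widehat m_{E,1/(8K_0)}-\Eb\,\widehat m_{E,1/(8K_0)}\big).
\]
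The same expansion holds for the procedure that is given $E$ and $\Ac$. For any $q_T\in\Rb^\Ac$ with $\|q_T\|_2=1$ and $\|q_T\|_1=O(1)$, the variance $\sigma_T^2=T\Var(q_T^\top U_T)$ is bounded away from $0$ and $\infty$, and
\[
\sqrt T\,\sigma_T^{-1}q_T^\top(\widehat\theta-\theta_0)_\Ac\overset{d}{\longrightarrow}\Nc(0,1).
\]
\end{theorem}

\section{Conclusion}\label{s:concl}

Stochastic correlations rule out the linear state space form on which least squares estimation of MSV models has relied. In the sparse matrix exponential model, polynomial-time estimation remains possible, at the same rate as if the covariance matrices were observed.

The result has clear limits. The constants given by the proof are very large, so the procedure is not ready for empirical use. We do not claim that $\sigma_T^2$ attains the Fisher information bound. We do not know whether Assumption \ref{a:3} can be replaced by a lower bound on the singular values of $\Phi$. Pervasive factors, leverage, and a growing degree $d$ are also left open.

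\section*{References}
\begin{small}
\begin{description}
\item Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric Identification and Maximum Likelihood Estimation for Hidden Markov Models. {\it Biometrika}, {\bf 103}, 423--434.
\item Asai, M., McAleer, M., and Yu, J. (2006). Multivariate Stochastic Volatility: A Review. {\it Econometric Reviews}, {\bf 25}, 145--175.
\item Basu, S. and Michailidis, G. (2015). Regularized Estimation in Sparse High-dimensional Time Series Models. {\it Annals of Statistics}, {\bf 43}, 1535--1567.
\item Bauer, G.H. and Vorkink, K. (2011). Forecasting Multivariate Realized Stock Market Volatility. {\it Journal of Econometrics}, {\bf 160}, 93--101.
\item Borgs, C., Chayes, J., and Lov\'asz, L. (2010). Moments of Two-variable Functions and the Uniqueness of Graph Limits. {\it Geometric and Functional Analysis}, {\bf 19}, 1597--1619.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig Selector. {\it Annals of Statistics}, {\bf 35}, 2313--2351.
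\item Chen, H., Fei, Y., and Yu, J. (2023). Multivariate Stochastic Volatility Models Based on Generalized Fisher Transformation. Working paper, Singapore Management University.
\item Chiu, T.Y.M., Leonard, T., and Tsui, K.-W. (1996). The Matrix-logarithmic Covariance Model. {\it Journal of the American Statistical Association}, {\bf 91}, 198--210.
\item Combes, J.M. and Thomas, L. (1973). Asymptotic Behaviour of Eigenfunctions for Multiparticle Schr\"odinger Operators. {\it Communications in Mathematical Physics}, {\bf 34}, 251--270.
\item Dalle, G. and De Castro, Y. (2022). Minimax Estimation of Partially-observed Vector Autoregressions. arXiv:2106.09327.
\item Fan, J., Jiang, B., and Sun, Q. (2021). Hoeffding's Inequality for General Markov Chains and Its Applications to Statistical Learning. {\it Journal of Machine Learning Research}, {\bf 22}(139).
\item Fan, J. and Li, R. (2001). Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. {\it Journal of the American Statistical Association}, {\bf 96}, 1348--1360.
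\item Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2020). Identifiability and Consistent Estimation of Nonparametric Translation Hidden Markov Models with General State Space. {\it Journal of Machine Learning Research}, {\bf 21}.
\item Gouri\'eroux, C., Monfort, A., and Renault, E. (1993). Indirect Inference. {\it Journal of Applied Econometrics}, {\bf 8}, S85--S118.
\item Han, F., Lu, H., and Liu, H. (2015). A Direct Estimation of High Dimensional Stationary Vector Autoregressions. {\it Journal of Machine Learning Research}, {\bf 16}, 3115--3150.
\item Hansen, L.P. and Scheinkman, J.A. (1995). Back to the Future: Generating Moment Implications for Continuous-time Markov Processes. {\it Econometrica}, {\bf 63}, 767--804.
\item Harvey, A.C., Ruiz, E., and Shephard, N. (1994). Multivariate Stochastic Variance Models. {\it Review of Economic Studies}, {\bf 61}, 247--264.
\item Hu, Y. and Shum, M. (2012). Nonparametric Identification of Dynamic Models with Unobserved State Variables. {\it Journal of Econometrics}, {\bf 171}, 32--44.
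\item Ishihara, T., Omori, Y., and Asai, M. (2016). Matrix Exponential Stochastic Volatility with Cross Leverage. {\it Computational Statistics \& Data Analysis}, {\bf 100}, 331--350.
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kuk, A.Y.C. (1995). Asymptotically Unbiased Estimation in Generalized Linear Models with Random Effects. {\it Journal of the Royal Statistical Society, Series B}, {\bf 57}, 395--407.
\item Ning, N. and Ionides, E.L. (2023). Iterated Block Particle Filter for High-dimensional Parameter Learning. {\it Journal of Machine Learning Research}, {\bf 24}.
\item Poignard, B. and Asai, M. (2022). High-dimensional Sparse Multivariate Stochastic Volatility Models. arXiv:2201.08584.
\item Poignard, B. and Asai, M. (2024). Factor Multivariate Stochastic Volatility Models of High Dimension. arXiv:2406.19033.
\item Rebeschini, P. and van Handel, R. (2015). Can Local Particle Filters Beat the Curse of Dimensionality? {\it Annals of Applied Probability}, {\bf 25}, 2809--2866.
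\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\end{description}
\end{small}

\appendix

\section{Intermediary results}

We use the Hermite expansion (Janson, 1997). A square integrable function $f$ of a standard Gaussian vector $\xi$ corresponds to symmetric tensors $f_n$ of order $n\ge0$, with
\[
\Eb f^2=\sum_n\|f_n\|^2,\qquad\Eb\|\nabla f\|_2^2=\sum_nn\|f_n\|^2 .
\]
If $\xi,\xi'$ are standard and jointly Gaussian with $\Eb[\xi'\xi^\top]=Z$, then
\begin{equation}\label{e:mehler}
\Eb[f(\xi)g(\xi')]=\sum_{n\ge0}\langle Z^{\otimes n}f_n,g_n\rangle .
\end{equation}
From now on, $Z=C^{-1/2}\Phi C^{1/2}$ is the transition matrix of $\xi_t=C^{-1/2}(a_t-\mu)$. At $\theta_0$ we have $I-ZZ^\top=C^{-1/2}\Sigma C^{-1/2}\succeq\kappa^{-2}I$.

\begin{lemma}\label{l:conc}
Suppose that $\|Z\|_s\le\varrho<1$. For $k\ge1$, the maximal correlation between $(a_t,y_t)_{t\le0}$ and $(a_t,y_t)_{t\ge k}$ is at most $\varrho^k$. If $h$ is a function of $L$ consecutive returns with $|h|\le1$, and $T\ge4L$, then its sample average satisfies $\Pb(|\bar h-\Eb h|>x)\le2L\exp(-cTx^2)$, where $c=c(L,\varrho)$.
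\end{lemma}

\begin{proof}
The first claim follows from the Markov property and (\ref{e:mehler}). Hence consecutive disjoint blocks of length $L$ of $(a_t,y_t)$ form a stationary Markov chain whose operator has norm at most $\varrho$ on centered functions. For such a chain, Theorem 1 of Fan, Jiang, and Sun (2021) states that an average of $n$ values of a function bounded by $1$ deviates from its mean by more than $x$ with probability at most $2\exp(-\frac{1-\varrho}{1+\varrho}nx^2/2)$. Apply it to each of the $L$ offsets.
\end{proof}

\begin{lemma}\label{l:extra}
Let $\Dc=\{z\ne0:|\arg z|<\gamma\}\cup\{\operatorname{Re}z>x_0\}$, with $0<\gamma<\pi/2$ and $x_0>0$. For $s\in(0,1)$ and $\epsilon>0$, there are real numbers $w_1,\dots,w_N$ such that every holomorphic $\psi$ on $\Dc$ with $|\psi(z)|\le|1+z|$ satisfies
\[
\Big|\psi(s)-\sum_{k=1}^Nw_k\psi(k)\Big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
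The domain $\Dc$ is simply connected and symmetric about the real axis. Let $\omega$ map it conformally onto the unit disc, with $\omega(s)=0$ and $\omega'(s)>0$. The points $\omega_k=\omega(k)$ are distinct and lie in $(0,1)$.

We claim that $\prod_k\omega_k=0$. Otherwise, the Blaschke product with these zeros, composed with $\omega$, would be a nonzero bounded holomorphic function on $\operatorname{Re}z>x_0$ vanishing at all large integers. Since $\sum1/k=\infty$, this violates the Blaschke condition for the half-plane.

Put $b(\zeta)=\prod_{k\le N}(\zeta-\omega_k)/(1-\omega_k\zeta)$, and define $h$ by $h(\omega(z))=\psi(z)/(1+z)$. Integrating $b(0)h(\zeta)/(\zeta b(\zeta))$ over circles whose radius tends to one gives
\[
\Big|h(0)+\sum_{k\le N}\frac{b(0)h(\omega_k)}{\omega_kb'(\omega_k)}\Big|\le|b(0)|=\prod_{k\le N}\omega_k .
\]
Multiply by $1+s$ and take $N$ large.
\end{proof}

\begin{lemma}\label{l:reg}
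There are $\lambda_*\le1$ and $K_0,\dots,K_3$, depending only on $(d,\kappa)$, such that the following holds whenever $\|m-m^*(\theta_0)\|_\infty\le\lambda\le\lambda_*$. The value $\Lc_\lambda(m)$ is well defined, its matrices vanish outside the true supports, and $\|\Lc_\lambda(m)-\theta_0\|\le K_0\lambda$. On the same set, as a map from $\|\cdot\|_\infty$ to $\|\cdot\|$, $\Lc^{\rm or}$ has first derivative bounded by $K_0$ and bounded second derivative.
\end{lemma}

\begin{proof}
Let $x_0^\top$ be row $e$ of $\Phi_0$, so that $\|x_0\|_1\le\sqrt d\,\kappa$. We have $\|\widetilde C-C\|_\infty\le K\lambda$ and $\|\widetilde c_e-Cx_0\|_\infty\le K\lambda$. With $K_1=K(1+\sqrt d\,\kappa)$, the vector $x_0$ is feasible in (\ref{e:lp}), so the solution satisfies $\|x\|_1\le\|x_0\|_1$. Therefore $v=x-x_0$ satisfies $\|v\|_1\le2\sqrt d\|v\|_2$ and $\|Cv\|_\infty\le2K_1\lambda$. From $\kappa^{-1}\|v\|_2^2\le\|v\|_1\|Cv\|_\infty$ we obtain $\|v\|_2\le K_2\lambda$, with $K_2=4\kappa\sqrt dK_1$.

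Thus $S_e$ lies in the support of $x_0$, and the omitted coefficients are at most $2K_2\lambda$ in absolute value. The refit inverts a matrix of order at most $d$ that is close to $C_{S_eS_e}\succeq\kappa^{-1}I$, so $\|\widetilde\Phi-\Phi_0\|_\infty\le K\lambda$. Since the rows are $d$-sparse, $\widetilde C-\widetilde\Phi\widetilde C\widetilde\Phi^\top$ is entrywise within $K_3\lambda$ of $\Sigma_0$ for some $K_3$. Thresholding then removes all entries outside the true support.

A matrix with at most $d$ nonzero entries in each row and column has $\|\cdot\|_s\le d\|\cdot\|_\infty$, which gives the error bound. Finally, each entry of $\Lc^{\rm or}$ is a rational function of boundedly many entries of $m$, with denominators bounded away from zero. This gives the last claim, after enlarging $K_0$.
\end{proof}

\section{Derivative bounds}\label{app:der}

\textbf{A common representation.} Consider complex $(\Phi,\Sigma)$ in a small ball of fixed radius around $(\Phi_0,\Sigma_0)$. The series $C=\sum_k\Phi^k\Sigma(\Phi^\top)^k$ converges geometrically there. The matrices
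\[
C^{\pm1/2},\quad Z,\quad(I-ZZ^\top)^{1/2},\quad(I-Z^\top Z)^{1/2},\quad\widetilde\Lambda=-C^{-1/2}(\log\Phi)C^{1/2}
\]
are holomorphic and bounded in spectral norm. Indeed, the roots and the logarithm are Cauchy integrals over fixed contours, on which the resolvents are bounded by Assumptions \ref{a:2} and \ref{a:3}. By Cauchy's inequalities, there is $\epsilon_0=\epsilon_0(d,\kappa)$ such that their first two derivatives are bounded for $\|\theta-\theta_0\|\le\epsilon_0$. We may also assume that $\Sigma\succeq(2\kappa)^{-1}I$ and $\|Z\|_s\le\varrho(\kappa)<1$ for real $\theta$ in this ball.

We construct all these models from the same independent standard Gaussian vectors $\xi_0$ and $(\nu_t)_{t\ne0}$. Put $a_t=\mu+C^{1/2}\xi_t$, where for $t\ge1$,
\[
\xi_t=Z\xi_{t-1}+(I-ZZ^\top)^{1/2}\nu_t,\qquad\xi_{-t}=Z^\top\xi_{-t+1}+(I-Z^\top Z)^{1/2}\nu_{-t}.
\]
A dot denotes the derivative in $\theta$ along a direction $\Delta$ with $\|\Delta\|\le1$. Call a possibly degenerate Gaussian vector $a$ \emph{$\bar\kappa$-bounded} if $\|\Eb a\|_\infty\le\bar\kappa$ and $\|\Var a\|_s\le\bar\kappa$. For each fixed $t$, the vectors $a_t,\dot a_t,\ddot a_t$ are jointly Gaussian and $\bar\kappa$-bounded, with $\bar\kappa=\bar\kappa(d,\kappa,t)$.

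In the next two lemmas, $a,v,v'$ are jointly Gaussian $\bar\kappa$-bounded vectors on a pattern $G$ of degree at most $\bar d$. We write $H=\exp A(a)$, and $\partial_v$ for the derivative in $a$ along $v$. Constants may depend on $(\bar d,\bar\kappa)$.

\begin{lemma}\label{l:mom}
For every $q<\infty$, the entries of $H$, $H^{-1}$, $\partial_vH$, and $\partial_v\partial_{v'}H$ are bounded in $L^q$. Moreover, $\sum_{e\in G}\|\partial H_{ij}/\partial a_e\|_{L^q}\le K$.
\end{lemma}

\begin{proof}
The entry $(A^k)_{ij}$ is a sum over at most $\bar d^k$ walks, each contributing a product of $k$ Gaussian variables. By H\"older's inequality, such a product has $L^q$ norm at most $(K\sqrt{qk})^k$. Each derivative, and likewise the sum over $e$, multiplies the number of terms by at most $k$. The series $\sum_k(k+1)^2(K\bar d\sqrt{qk})^k/k!$ converges.
\end{proof}

The matrix $H$ has no bound on its condition number that is uniform in $p$, and balls in $G$ may grow exponentially. Its logarithm can nevertheless be localized. We repeatedly use $(H_{BB})^{-1}\preceq(H^{-1})_{BB}$ and
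\begin{equation}\label{e:log}
\log X=\int_0^\infty\big\{(1+s)^{-1}I-(X+sI)^{-1}\big\}\,ds .
\end{equation}

\begin{lemma}\label{l:local}
Let $e=\{i,j\}\in G$ with $i\le j$, and let $B$ be the ball of radius $r\ge1$ around $j$ in $G$. Put $\ell_e(a)=[\log(H_{BB})]_{ij}$ and $\rho=\ell_e(a)-a_e$. Then $\|\rho\|_{L^2}+\|\partial_v\rho\|_{L^2}\le Ke^{-cr}$.
\end{lemma}

\begin{proof}
We may assume that $G$ is connected. Let $|e'|$ be the distance from $j$ to the nearer endpoint of $e'$.

\emph{A good event.} Let $\Omega$ be the event on which
\begin{itemize}
\item[(a)] $|a_{e'}|+|v_{e'}|\le M\sqrt{r+|e'|}$ for all $e'\in G$;
\item[(b)] $\sum_{e'\in\pi}(|a_{e'}|+|v_{e'}|)\le Mr$ for every self-avoiding path $\pi$ of $r$ edges starting at $j$.
\end{itemize}
There are at most $\bar d^{k+1}$ pairs with $|e'|=k$. In (b), there are at most $\bar d^r$ paths and $4^r$ choices of signs, and each signed sum has mean at most $2\bar\kappa r$ and variance at most $4\bar\kappa r$. By Gaussian tail bounds, we can fix $M$ so that $\Pb(\Omega^c)\le(2\bar d)^{-12r}$.

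We always have
\[
|\rho|\le|a_e|+\tr H_{BB}+\tr(H^{-1})_{BB},\qquad|\partial_v\rho|\le|v_e|+\|\partial_vH_{BB}\|_F\,\tr(H^{-1})_{BB}.
\]
By Lemma \ref{l:mom}, both have $L^4$ norm at most $K|B|^3\le K\bar d^{3r}$. The event $\Omega^c$ therefore contributes at most $K2^{-3r}$ to the $L^2$ norms.

\emph{Crude bounds on $\Omega$.} Replace $a$ by $a+xv$ with $|x|\le1$, and write $A$, $H$, $\rho(x)$ for the resulting quantities. By (a), both $A$ and $A(v)$ map vectors supported in the ball of radius $r+k$ into the ball of radius $r+k+1$, with norm at most $\bar dM\sqrt{2r+k}$. Since $(2r+k)^{k/2}\le(4r)^{k/2}+(2k)^{k/2}$, the exponential series gives, for $u$ supported in $B$,
\[
\max\big(\|Hu\|_2,\|H^{-1}u\|_2,\|\partial_xHu\|_2,\|\partial_x^2Hu\|_2\big)\le R\|u\|_2,\qquad R=e^{K\sqrt r}.
\]
We may also assume that $1+\|A\ee_j\|_2\le R$. In particular, $H_{BB}\succeq R^{-1}I$ and $\|H_{BB^c}\|_s\le R$. Differentiating (\ref{e:log}) twice gives $|\rho''(x)|\le R^2+R^4\le2R^4$.

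\emph{Decay on $\Omega$.} Give the edge $\{k,l\}$ the length $1/(1+|A_{kl}|)$. Let $2\bar d\,w_k$ be the resulting distance from $j$ to $k$, and put $V=\diag(e^{w_k})$. A shortest path from $j$ to $k\notin B$ has more than $r$ edges. By (b) and the Cauchy--Schwarz inequality, its first $r$ edges have total length at least $r/(1+M)$. Hence $w_k\ge c_1r$ outside $B$, where $c_1=1/\{2\bar d(1+M)\}$.

On every edge, $|A_{kl}|\,|e^{w_k-w_l}-1|\le1/\bar d$. Thus $\widetilde A=VAV^{-1}$ satisfies $\|\widetilde A-A\|_s\le1$, and $\|\exp(\ii t\widetilde A)\|_s\le e^{|t|}$ for real $t$. Since $V\ee_j=\ee_j$,
\begin{equation}\label{e:ct}
\|(e^{\ii tA}\ee_j)_{B^c}\|_2\le e^{-c_1r}\|e^{\ii t\widetilde A}\ee_j-\ee_j\|_2\le Re^{-c_1r}(e^{|t|}-1).
\end{equation}

Let $u_s=(H+sI)^{-1}\ee_j$. We use
\[
\frac{s}{e^z+s}=\frac12-\int_0^\infty\frac{\sin\{t(z-\log s)\}}{\sinh\pi t}\,dt\quad(z\in\Rb),\qquad\int_0^\infty\frac{e^t-1}{\sinh\pi t}\,dt\le1 .
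\]
Together with (\ref{e:ct}), these give $\|(u_s)_{B^c}\|_2\le Re^{-c_1r}/s$. We also have $\|u_s\|_2\le\|H^{-1}\ee_j\|_2\le R$. Taking the geometric mean,
\[
\|(u_s)_{B^c}\|_2\le Re^{-c_1r/2}s^{-1/2}.
\]

The rows in $B$ of $(H+sI)u_s=\ee_j$ give
\[
(H_{BB}+sI)^{-1}\ee_j-(u_s)_B=(H_{BB}+sI)^{-1}H_{BB^c}(u_s)_{B^c}.
\]
By (\ref{e:log}), for all $|x|\le1$,
\[
|\rho(x)|\le R^2e^{-c_1r/2}\int_0^\infty\frac{ds}{\sqrt s\,(s+R^{-1})}=\pi R^{5/2}e^{-c_1r/2}.
\]
Taylor's formula at $x=e^{-c_1r/4}$ then gives $|\rho'(0)|\le2\sup|\rho|/x+xR^4\le8R^4e^{-c_1r/4}$. Since $R=e^{K\sqrt r}$, both bounds are at most $Ke^{-cr}$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:no}]
The laws $\Nc(0,H)$ form an exponential family, so $F$ is smooth and may be differentiated under the integral.

(i) The Gaussian density $\phi$ satisfies $\partial\phi/\partial H_{11}=\frac12\partial^2\phi/\partial y_1^2$, the same relation for $H_{22}$, and $\partial\phi/\partial H_{12}=\partial^2\phi/\partial y_1\partial y_2$. Hence
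\[
4\,\frac{\partial^2F}{\partial H_{11}\partial H_{22}}=\frac{\partial^2F}{\partial H_{12}^2}.
\]
For $\tr\log H=\log\det H$, the two sides equal $0$ and $-2$ at $H=I$.

(ii) For a unit vector $v$ and $0<x<1$, let $l_v$ be the density of $\Nc(0,I-xvv^\top)$ with respect to $\Nc(0,I)$. A Gaussian integral gives $\int l_vl_{v'}\,d\Nc(0,I)=\{1-x^2(v^\top v')^2\}^{-1/2}$. Let $v,v'$ be independent and uniform on the sphere. By the Cauchy--Schwarz inequality,
\[
\big(\Eb_v\|F(I-xvv^\top)\|_2\big)^2\le\Eb\big[\{1-(v^\top v')^2\}^{-1/2}\big]\int\|g\|_2^2\,d\Nc(0,I).
\]
The density of $z=v^\top v'$ is proportional to $(1-z^2)^{(p-3)/2}$. The right side is therefore finite for $p\ge3$, and it does not depend on $x$. If $F$ were a bijection, it would be a homeomorphism by invariance of domain. Preimages of closed balls would be compact sets of positive-definite matrices, so $\min_v\|F(I-xvv^\top)\|_2\to\infty$ as $x\to1$. This is a contradiction.
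\end{proof}

For a real function $F$ of $\theta$, put $[F]=|F(\theta_0)|+\sup_{\|\Delta\|\le1}|\nabla F(\theta_0)\Delta|$. Fix $b$, and let $\varphi$ be a function of finitely many blocks $H_{t,BB}$, where $B$ is an ordered set of $b$ assets. We call $\varphi$ \emph{approximable} if, for every $\delta>0$, there is one type $h$ of cosine statistic on $B$ such that $[\Eb_\theta\varphi-\Eb_\theta h]\le\delta$ for all $p$, all models in $\Pc(p,d,\kappa)$, and all $B$. Approximable functions form a vector space, which is closed under uniform limits in this seminorm.

\begin{lemma}\label{l:approx}
Let $\varphi(H_{0,BB},H_{1,BB})$ be continuously differentiable. Suppose that $\varphi$ and its gradient are bounded by a polynomial in $Y=\sum_{t=0,1}\{\tr H_{t,BB}+\tr(H_{t,BB})^{-1}\}$. Then $\varphi$ is approximable.
\end{lemma}

\begin{proof}
Call $W=\prod_{l=1}^n\chi_{u_l}(H_{t_l})$, with $t_1\le\dots\le t_n$, a \emph{word}. A \emph{tie} is an index $l$ with $t_l=t_{l+1}$.

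\emph{Words are approximable.} We use induction on the number of ties. A word without ties is approximable by (\ref{e:cos}). Otherwise, choose a tie and shift time so that $t_l=t_{l+1}=0$. Write $W=W^-W^+$, where $W^-$ contains the first $l$ factors. In the representation of Appendix \ref{app:der}, put
\[
f(\xi_0)=\Eb[W^-\mid\xi_0],\qquad g(\xi_0)=\Eb[W^+\mid\xi_0].
\]
The function $e^{-x/2}$ has bounded derivatives on $x\ge0$, and $\partial a_t/\partial\xi_0$ is bounded in spectral norm. By Lemma \ref{l:mom}, $f$ and $g$ are therefore differentiable in $\theta$ as elements of $L^2$, and
\begin{equation}\label{e:sob}
\sum_n(1+n)(\|f_n\|^2+\|g_n\|^2)+\sum_n(\|\dot f_n\|^2+\|\dot g_n\|^2)\le K .
\end{equation}
In this part of the proof, $K$ may depend on the number of factors in $W$ and on their dates.

Put $Z_z=\exp(-z\widetilde\Lambda)$, so that $Z_k=Z^k$. At $\theta_0$, Assumptions \ref{a:2} and \ref{a:3} give
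\[
\|Z_z\|_s\le\kappa^2e^{-\operatorname{Re}z/\kappa}\quad(\operatorname{Re}z\ge0),\qquad\widetilde\Lambda+\widetilde\Lambda^\top\succeq\kappa^{-2}I,\qquad\|\widetilde\Lambda\|_s\le\kappa^3 .
\]
The Hermitian part of $z\widetilde\Lambda$ is thus nonnegative when $2\kappa^5|\operatorname{Im}z|\le\operatorname{Re}z$. Hence $\|Z_z\|_s\le1$ on the domain $\Dc$ of Lemma \ref{l:extra} with $\tan\gamma=1/(2\kappa^5)$ and $x_0=2\kappa\log\kappa$. Duhamel's formula gives
\[
\dot Z_z=-z\int_0^1Z_{xz}\dot{\widetilde\Lambda}Z_{(1-x)z}\,dx,\qquad\|\dot Z_z\|_s\le K|z|\quad\text{on }\Dc.
\]

With $\langle\cdot,\cdot\rangle$ extended bilinearly, define at $\theta_0$
\begin{align*}
\psi(z)&=\sum_n\langle Z_z^{\otimes n}f_n,g_n\rangle,\\
\dot\psi(z)&=\sum_n\Big\{\langle Z_z^{\otimes n}\dot f_n,g_n\rangle+\langle Z_z^{\otimes n}f_n,\dot g_n\rangle+n\big\langle(\dot Z_z\otimes Z_z^{\otimes(n-1)})f_n,g_n\big\rangle\Big\}.
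\end{align*}
By (\ref{e:sob}), both series converge locally uniformly on $\Dc$. They are holomorphic there and bounded by $K|1+z|$.

Let $W^{(k)}$ be the word obtained by adding $k$ to all the dates in $W^+$. By the Markov property and (\ref{e:mehler}), for every integer $k\ge0$, the value and the derivative of $\Eb_\theta W^{(k)}$ at $\theta_0$ are $\psi(k)$ and $\dot\psi(k)$. Termwise differentiation is valid because $Z_0=I$ for all $\theta$, while $\|Z_k\|_s\le\varrho<1$ near $\theta_0$ for $k\ge1$.

For $s\in(0,1)$, we have $\|Z_s^{\otimes n}-I\|_s\le\min(2,Kns)\le K\sqrt{ns}$. By (\ref{e:sob}) and the Cauchy--Schwarz inequality,
\[
|\psi(s)-\psi(0)|+|\dot\psi(s)-\dot\psi(0)|\le K\sqrt s .
\]
Applying Lemma \ref{l:extra} to $\psi/K$ and $\dot\psi/K$ gives
\[
\Big[\Eb_\theta W-\sum_{k=1}^Nw_k\Eb_\theta W^{(k)}\Big]\le K(\sqrt s+\epsilon).
\]
The weights depend only on $(\kappa,s,\epsilon)$. Each $W^{(k)}$ with $k\ge1$ has one tie fewer than $W$, so it is approximable. Since $s$ and $\epsilon$ are arbitrary, $W$ is approximable.

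\emph{From words to $\varphi$.} By Lemma \ref{l:mom}, $Y$ and $\dot H_{t,BB}$ have uniformly bounded moments of all orders. Let $\varphi_R=\varphi\cdot\upsilon(Y/R)$, where $\upsilon$ is smooth, equal to $1$ on $[0,1]$, and zero beyond $2$. For $R\ge1$, the difference $\varphi-\varphi_R$ and its gradient are bounded by a fixed polynomial in $Y$ times $\mathbf 1\{Y>R\}$. Hence $[\Eb_\theta\varphi-\Eb_\theta\varphi_R]\to0$ uniformly as $R\to\infty$.

The function $\varphi_R$ has compact support in the pairs of positive-definite matrices. The map $X\mapsto(\chi_{\ee_i+\ee_j}(X))_{i\le j}$ is a diffeomorphism from the positive-definite $b\times b$ matrices onto an open subset of the unit cube. In these coordinates, $\varphi_R$ extends by zero to a $C^1$ function on the closed cube. It is therefore a $C^1$ limit of polynomials. The derivatives of the coordinates in $\theta$ are uniformly bounded in $L^1$, so the convergence also holds uniformly in $[\,\cdot\,]$. Each such polynomial is a linear combination of words.
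\end{proof}

\begin{proof}[Proof of Theorem \ref{t:proxy}]
Apply Lemma \ref{l:local} on $G$ with $(a,v)=(a_t,\dot a_t)$, for $t=0,1$. By the Cauchy--Schwarz inequality, the expectations of
\[
\ell_e(a_0),\qquad\ell_e(a_0)\ell_{e'}(a_0),\qquad\ell_e(a_1)\ell_{e'}(a_0)
\]
differ from the corresponding entries of $m^*$ by at most $Ke^{-cr}$ in $[\,\cdot\,]$. Fix $r$ so that this is at most $\delta/2$.

Each of these functions involves at most $2\bar d^r$ assets. Up to relabeling there are finitely many of them, and each satisfies the hypotheses of Lemma \ref{l:approx}. Approximating each within $\delta/2$ gives the list of types and the first two bounds. We use the same statistic for the entries $(e,e')$ and $(e',e)$ of $M_0$, so that this matrix is symmetric.

By Lemma \ref{l:mom} and the common representation, the entries of $m^*$ and the expectation of any fixed word have bounded second derivatives for $\|\theta-\theta_0\|\le\epsilon_0$. This gives the third bound.
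\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) \emph{Constants.} Take $\lambda_*,K_0,\dots,K_3$ from Lemma \ref{l:reg}, and let $\beta$ be the bias of $\widehat m_{E,1/(8K_0)}$. By Theorem \ref{t:proxy}, there is a constant $\epsilon_1\le\epsilon_0$ such that
\begin{equation}\label{e:contr}
\|\beta(\theta)-\beta(\theta_0)\|_\infty\le\|\theta-\theta_0\|/(4K_0)\qquad\text{if }\|\theta-\theta_0\|\le\epsilon_1 .
\end{equation}
Put $\lambda_0=\min(\lambda_*,\epsilon_1/K_0)$. By Lemma \ref{l:mom} applied to $2a_t$, we have $\sum_j\Eb H_{t,ij}^2=\Eb(H_t^2)_{ii}\le K_5$. Put $\bar d=d+\lceil4K_5/\tau\rceil$.

For patterns of degree at most $\bar d$, the four steps use finitely many types. There are at most $Kp^K$ statistics of these types. By Lemma \ref{l:conc}, if $K_4$ is large, then with probability at least $1-\alpha/2$ all their averages on the observed sample are within $\bar\lambda/4$ of their means. We work on this event. It covers all sets of assets at once, so the dependence of $\widehat G$ on the data is harmless. The condition $T\ge K\log(p/\alpha)$ makes $\bar\lambda$ smaller than any prescribed constant.

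\emph{Step 1.} Let $e=\{i,j\}\in E$ with $i\ne j$, and put $X=\ee_i\ee_j^\top+\ee_j\ee_i^\top$. Let $z_k$ be the eigenvalues of $A$, and let $X_{kl}$ be the entries of $X$ in the corresponding eigenbasis. The weights $X_{kl}^2/2$ sum to one, so Jensen's inequality gives
\[
\frac{\partial H_{ij}}{\partial a_e}=\frac12\sum_{k,l}X_{kl}^2\int_0^1e^{xz_k+(1-x)z_l}dx\ \ge\ \exp\Big\{\frac12\tr(AX^2)\Big\}=\exp\Big\{\frac{A_{ii}+A_{jj}}2\Big\}.
\]
Taking expectations and integrating by parts,
\[
e^{-\kappa}\le\Eb\frac{\partial H_{ij}}{\partial a_e}=\Eb\big[H_{ij}\{C^{-1}(a-\mu)\}_e\big]\le\big(\kappa\,\Eb H_{ij}^2\big)^{1/2}.
\]
Hence $\Eb H_{ij}^2\ge\tau$. The estimates in Step 1 have error at most $\tau/4$, so $E\subset\widehat G$. Every retained off-diagonal pair has $\Eb H_{ij}^2\ge\tau/4$, so $\widehat G$ has degree at most $\bar d$.

\emph{Steps 2 and 3.} By Theorem \ref{t:proxy}, the moments in Step 2 have error at most $2\delta$. The variances therefore have error at most $8\kappa\delta<1/(2\kappa)$. The true variances are at least $1/\kappa$ on $E$ and zero elsewhere, so $\widehat E=E$. The moments in Step 3 have error at most $\lambda_0$, and Lemma \ref{l:reg} gives $\|\theta^{(0)}-\theta_0\|\le K_0\lambda_0$.

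\emph{Step 4.} Suppose that $\|\theta^{(n)}-\theta_0\|\le K_0\lambda_n$, which is at most $\epsilon_1$. Apply Lemma \ref{l:conc} conditionally on $\theta^{(n)}$. Outside an event of probability $\alpha/(4\lceil\log_2T\rceil)$, the simulation error $\Xi_n=\widehat m_n^{\rm sim}-\Eb_{\theta^{(n)}}\widehat m$ satisfies
\begin{equation}\label{e:sim}
\|\Xi_n\|_\infty\le K\{T\log(pT/\alpha)\}^{-1/2}\le\bar\lambda/4,
\end{equation}
provided that $K_4$ is large. Here and below, expectations of $\widehat m$ are taken with the pattern fixed at $E$. By the definition of $m^{(n+1)}$,
\begin{equation}\label{e:rec}
m^{(n+1)}-m^*(\theta_0)=(\widehat m-\Eb_{\theta_0}\widehat m)-\Xi_n-\{\beta(\theta^{(n)})-\beta(\theta_0)\}.
\end{equation}
By (\ref{e:contr}) and (\ref{e:sim}), its largest entry is at most $\bar\lambda/2+\lambda_n/4\le\lambda_{n+1}$. Lemma \ref{l:reg} gives $\|\theta^{(n+1)}-\theta_0\|\le K_0\lambda_{n+1}$ and the inclusion of the supports. Since $\lambda_n=\bar\lambda$ for $n\ge\log_2T$, induction proves (i), with error bound $K_0\bar\lambda$.

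(ii) Take the diagonal pattern, $\mu=0$, $C=I$, and $\Sigma=I-\Phi^2$. Let $\Phi$ be either $I/2$ or $I/2+x\ee_j\ee_j^\top$ for some $j\le p$, where $x=2c\sqrt{\log p/T}\le1/4$. These $p+1$ models belong to $\Pc(p,d,\kappa)$, and their matrices $\Phi$ are $x$ apart. The Kullback--Leibler divergence of each from the first is at most $KTx^2\le\epsilon\log p$, where $K$ is numerical and $\epsilon\to0$ as $c\to0$. For $\epsilon<1/8$, Theorem 2.5 of Tsybakov (2009) bounds the minimax probability of an error of at least $x/2$ from below by
\[
\frac{\sqrt p}{1+\sqrt p}\Big(1-2\epsilon-\sqrt{2\epsilon/\log p}\Big).
\]
This exceeds $1/2$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
\emph{Expansion.} Work on the event of the previous proof, which has probability at least $1-1/T$. For $n\ge\log_2T$, the error $\Delta_n=\theta^{(n)}-\theta_0$ is smaller than every nonzero entry of $\Phi_0$ and $\Sigma_0$. The selected supports are therefore the true ones, and $\theta^{(n)}=\Lc^{\rm or}(m^{(n)})$.

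We have $\bar\lambda^2=o(T^{-1/2})$. By (\ref{e:sim}), (\ref{e:rec}), and the second-order bounds in Theorem \ref{t:proxy} and Lemma \ref{l:reg},
\[
\Delta_{n+1}=J(\widehat m-\Eb_{\theta_0}\widehat m)-JQ\Delta_n+o(T^{-1/2}),
\]
uniformly over these $n$. Equivalently, $\Delta_{n+1}-U_T=-JQ(\Delta_n-U_T)+o(T^{-1/2})$. The operator $JQ$ has norm at most $1/8$, so the remaining $\lceil\log_2T\rceil$ iterations give the expansion. By Lemma \ref{l:reg}, the same argument applies when $\Lc^{\rm or}$ is used throughout.

\emph{Variance.} The linear map $m\mapsto q_T^\top(I+JQ)^{-1}Jm$ is bounded for $\|\cdot\|_\infty$, so its coefficients are bounded in $\ell_1$. Thus $q_T^\top U_T$ is the sample average of a centered and uniformly bounded function $\zeta_t$ of $L$ consecutive returns, with $L$ fixed. By Lemma \ref{l:conc}, the sum of $\zeta_t$ over any $n$ dates has variance at most $Kn$. In particular, $\sigma_T^2\le K$.

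For $\theta$ supported on $\Ac$ we have $\Lc^{\rm or}(m^*(\theta))=\theta$. Hence $J\nabla m^*(\theta_0)=I$ on $\Rb^\Ac$, and the derivative of $\theta\mapsto\Eb_\theta[q_T^\top U_T]$ along $q_T$ is
\[
q_T^\top(I+JQ)^{-1}J\{\nabla m^*(\theta_0)+Q\}q_T=1 .
\]
Since $\|q_T\|_2=1$, the Fisher information of the Gaussian sample $(a_t,\varepsilon_t)_{t\le T}$ in this direction is at most $KT$. The Cram\'er--Rao inequality gives $\sigma_T^2\ge1/K$.

\emph{Normality.} Split the dates into blocks of length $\lfloor T^{1/3}\rfloor$, separated by gaps of length $\lfloor T^{1/6}\rfloor$. The sum of $\zeta_t$ over the gaps has variance $o(T)$. By Lemma \ref{l:conc}, the characteristic function of the sum over the blocks differs from that for independent blocks by $O(T\varrho^{T^{1/6}-L})$. Each block sum is $O(T^{1/3})=o(\sqrt T)$, so Lindeberg's condition holds, and the central limit theorem follows.
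\end{proof}

\end{document}
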